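# Unique factorization of Gaussian copula priors and posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A conditionally identically distributed (c.i.d.) sequence defines a prior and a posterior for its limiting random distribution. We ask how much of the sequence, and of the rule that generated it, can be read from this limit. We consider copulas which are finite mixtures of the independence copula with Gaussian copulas whose correlations are positive and bounded away from one. Weights and correlations may depend on the past. Almost surely, the limit is a point mass if the mean correlations are not square summable. If they are, the limit and the initial distribution determine every observation, in order, and every copula used. An initial distribution known to be normal is itself determined. These statements hold for every observed data set. The recovery rests on a deterministic theorem: an infinite composition of probit-transformed normal mixtures, each with at least two components, determines its factors whenever it converges in a suitable complex sense.

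**Keywords and phrases:** Ax–Schanuel inequality, copula model, martingale posterior, monodromy, mutual singularity.

## 1. Introduction

Bissiri and Walker [3] base Bayesian inference on a c.i.d. sequence $X_{1:\infty}$. Its predictive distributions converge to a random distribution $\mu$, by [2]. The law of $\mu$ is the prior, its conditional law given $X_{1:n}$ is the posterior, and parameters are functionals of $\mu$. Theorem 3.1 of [3] shows that the sequence is specified by an initial distribution and a family of bivariate copulas, possibly depending on the past. Their working example mixes the independence copula with a Gaussian copula, as in [12] and [9].

This construction does not specify the conditional law of the observations given $\mu$, which is the likelihood belonging to the prior and posterior. What is this law? Under exchangeability it is $\mu^\infty$. For the Gaussian copula recursion with square summable weights we show that it is a point mass. One draw of $\mu$ gives back all the observations, real and simulated, in their order.

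Moreover, the draw gives back the model. The recovery uses no knowledge of the weights, the correlations or the number of Gaussian components, all of which may have been chosen in the light of the past. It uses only the initial distribution, or the knowledge that this is normal. No data set is exceptional, so ties and rounded data are covered. The reason is that the underlying result, Theorem 3.1 below, is a deterministic statement about infinite compositions. Probability is needed only to show that the compositions converge.

Existence of $\mu$ and conditions for it to have a density are studied in [9] and [10]. The recursion is known to depend on the order of the data, and [6] cautions against reading too much into its asymptotic exchangeability. Singularity of posterior and prior is familiar for the Dirichlet process with a nonatomic base measure [11]. There the data are atoms of the draw, and their order is lost. Uniqueness for finite compositions goes back to Ritt [16], who used monodromy to study polynomials. The closest result in spirit is that of Fefferman [8], who recovered a generic neural network of finite depth from the complex singularities of its output. Our factors are the Gaussianization maps of [5]. There are infinitely many of them, and none is assumed generic.

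The idea of the proof is to continue the quantile function of $\mu$ around a loop in the complex plane. The far tail of the composition is single valued along the loop, so the initial and final branches are linked through finitely many factors. A transcendence inequality for the normal distribution function, proved by the method of Ax [1], shows that two branches can be linked in only one way.

Section 2 describes the sequences and proves the convergence we need. The main results are in Section 3. Section 4 applies them to the models of [3] and to regression, and Section 5 proves the factorization theorem.

## 2. Preliminaries

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, regarded as entire functions. Write $D_R=\{t\in\mathbb C:|t|<R\}$. Let $C^{(\rho)}$ be the Gaussian copula with correlation $\rho$, so that $C^{(0)}$ is the independence copula, and put

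$$H_\rho(u,v)=\Phi\left(\frac{\Phi^{-1}(u)-\rho\,\Phi^{-1}(v)}{\sqrt{1-\rho^2}}\right).$$

**Definition 2.1.** A *scheme* consists of a continuous, strictly increasing distribution function $F_0$ on $\mathbb R$, a constant $\bar\rho<1$, and copulas

$$C_k=\alpha_{k0}C^{(0)}+\sum_{j=1}^{J_k}\alpha_{kj}C^{(\rho_{kj})},\qquad k\ge1.$$

Here $1\le J_k<\infty$, the weights are positive and sum to one, and $0<\rho_{k1}<\dots<\rho_{kJ_k}\le\bar\rho$. The quantities $J_k,\alpha_{kj},\rho_{kj}$ may be Borel functions of $X_{1:k-1}$. Given $X_{1:k-1}$, the variable $X_k$ has distribution function $F_{k-1}$, and

$$F_k(y)=\alpha_{k0}F_{k-1}(y)+\sum_{j=1}^{J_k}\alpha_{kj}H_{\rho_{kj}}\big(F_{k-1}(y),F_{k-1}(X_k)\big).\tag{1}$$

The *mean correlation* at step $k$ is $\epsilon_k=\sum_{j\ge1}\alpha_{kj}\rho_{kj}$.

For $n\ge0$ and $x\in\mathbb R^n$, let $P_x$ be the law obtained by setting $X_{1:n}=x$ and simulating the remaining terms. Under $P_x$ the sequence $X_{n+1:\infty}$ is c.i.d. By [2], the predictive and empirical distributions converge weakly almost surely to the same random probability measure $\mu$, whose expectation has distribution function $F_n$. The posterior $\Pi_x$ is the law of $\mu$ under $P_x$. The case $n=0$ gives the prior.

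Put $Z_k=\Phi^{-1}(F_{k-1}(X_k))$. For $k>n$ this is standard normal and independent of the past. Equation (1) reads $F_k=M_k\circ\Phi^{-1}\circ F_{k-1}$, where

$$M_k(y)=\alpha_{k0}\Phi(y)+\sum_{j=1}^{J_k}\alpha_{kj}\,\Phi\left(\frac{y-\rho_{kj}Z_k}{\sqrt{1-\rho_{kj}^2}}\right).\tag{2}$$

A *proper mixture* is the distribution function of a finite mixture, with positive weights, of at least two distinct nondegenerate normal laws. Thus $M_k$ is a proper mixture for every value of $Z_k$. Since finite normal mixtures are identifiable, $M_k$ determines both $C_k$ and $Z_k$.

**Definition 2.2.** Let $(M_k)_{k\ge1}$ be any sequence of proper mixtures, and let $T_k=\Phi^{-1}\circ M_k$, an increasing analytic diffeomorphism of $\mathbb R$. The sequence is *regular* if, for every $R>0$, there are arbitrarily large $N$ such that

$$q_N=\lim_{m\to\infty}T_{N+1}^{-1}\circ\cdots\circ T_m^{-1}\tag{3}$$

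exists pointwise on $(-R,R)$ and extends to an injective holomorphic function on $D_R$.

Regularity is unaffected by inserting, deleting or changing finitely many terms. For a regular sequence, (3) defines a strictly increasing real analytic function $q_N$ on $\mathbb R$ for every $N\ge0$, and

$$\Phi(q_k)=M_k(q_{k-1}),\qquad k\ge1.\tag{4}$$

The distribution functions $\Phi\circ T_m\circ\cdots\circ T_1$ converge weakly to the law with quantile function $q_0\circ\Phi^{-1}$. We call this law the *limit* of the sequence.

**Proposition 1.** *Let $(\mathscr F_k)_{k\ge n}$ be a filtration and let $M_1,\dots,M_n$ be proper mixtures. For $k>n$ let $M_k$ be given by (2), with $\mathscr F_{k-1}$-measurable coefficients subject to the constraints of Definition 2.1. Suppose that $Z_k$ is $\mathscr F_k$-measurable, standard normal and independent of $\mathscr F_{k-1}$. Then $(M_k)$ is almost surely regular on the event $A=\{\sum_{k>n}\epsilon_k^2<\infty\}$.*

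*Proof.* Fix $R$ and put $r=R+2$. Constants $K$ depend only on $r$ and $\bar\rho$. Let $\Delta_k=M_k-\Phi$. As $\phi$ is bounded on horizontal strips,

$$b_k:=\sup_{D_{r+3}}|\Delta_k|\le K\epsilon_k(1+|Z_k|).$$

Also $\mathbb E(\Delta_k(w)\mid\mathscr F_{k-1})=0$ for real $w$, and hence for complex $w$.

Since $\phi$ has no zeros, there are $\delta_0>0$ and a holomorphic extension $\Xi(w,h)$ of $\Phi^{-1}(\Phi(w)+h)$ to $D_{r+3}\times D_{\delta_0}$ with $|\Xi(w,h)-w-h/\phi(w)|\le K|h|^2$. Define $\hat T_k(w)=\Xi(w,\Delta_k(w))$ if $b_k<\delta_0$, and $\hat T_k(w)=w+\Delta_k(w)/\phi(w)$ otherwise. Then on $D_{r+3}$,

$$\hat T_k=\mathrm{id}+\Delta_k/\phi+\chi_k,\qquad|\chi_k|\le Kb_k^2.$$

Let $\mathbb H$ be the Hilbert space of series $g(t)=\sum a_jt^j$ with

$$\|g\|^2=|a_0|^2+\sum_{j\ge1}j^2|a_j|^2r^{2j}<\infty.$$

The sum is $r^2$ times the squared Hardy norm of $g'$ on $D_r$. By the Cauchy–Schwarz inequality, $|g|\le2\|g\|$ on the closed disc. If $\|g-\mathrm{id}\|\le1$ and $f$ is holomorphic on $D_{r+3}$, Cauchy's estimate for $f'$ gives

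$$\|f\circ g\|\le(r+2)\sup|f|.\tag{5}$$

Fix $N\ge n$ and $\delta>0$. Start from $g_N=\mathrm{id}$. For $k>N$, let $I_k$ be the indicator of the $\mathscr F_{k-1}$-measurable event

$$\|g_{k-1}-\mathrm{id}\|\le1,\qquad\sum_{i=N+1}^k\epsilon_i^2\le\delta.$$

Put $g_k=\hat T_k\circ g_{k-1}$ if $I_k=1$, and $g_k=g_{k-1}$ otherwise. The increment $g_k-g_{k-1}$ is the sum of the martingale difference $U_k=I_k(\Delta_k/\phi)\circ g_{k-1}$ and of $V_k=I_k\,\chi_k\circ g_{k-1}$. By (5) and the bound on $b_k$, each of

$$\sum_k\mathbb E\|U_k\|^2,\qquad\sum_k\mathbb E\|V_k\|,\qquad\sum_kP(I_k=1,\ b_k\ge\delta_0)$$

is at most $K\delta$. Hence $g_k$ converges almost surely in $\mathbb H$, say to $g$. By the inequalities of Doob and Markov, outside an event of probability $K\delta$ we have $\|g_k-\mathrm{id}\|\le1$ for all $k$, and $b_k<\delta_0$ whenever $I_k=1$.

Suppose in addition that $\sum_{k>N}\epsilon_k^2\le\delta$. Then every $I_k$ equals one, and $g_k=T_k\circ\cdots\circ T_{N+1}$ on $[-r,r]$. Since $|g-\mathrm{id}|\le2$, Rouché's theorem shows that $g$ takes each value in $D_R$ exactly once. So $g^{-1}$ is holomorphic and injective on $D_R$. For $t\in(-R,R)$ the real points $g_k^{-1}(t)$ lie in $[-r,r]$, and they converge to $g^{-1}(t)$ by uniform convergence.

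Let $B_N$ be the event that $N$ has the property in Definition 2.2. We have shown that

$$P(A\setminus B_N)\le K\delta+P\Big(A,\ \sum_{k>N}\epsilon_k^2>\delta\Big).$$

Thus $P(A\setminus B_N)\to0$, and infinitely many $B_N$ occur almost surely on $A$. Now let $R$ run through the positive integers. □

## 3. Main results

We begin with the deterministic statement, which is proved in Section 5.

**Theorem 3.1.** *Two regular sequences of proper mixtures with the same limit are equal term by term.*

As $q_0$ is analytic, it is enough that the two limits have the same quantiles at a set of levels with an accumulation point in $(0,1)$.

**Theorem 3.2.** *There are Borel maps $\Lambda_{F_0}$, depending only on $F_0$, and fixed Borel maps $\Lambda'$ and $\Lambda''$, with the following property. For every scheme, every $n\ge0$ and every $x\in\mathbb R^n$, it holds $P_x$-almost surely that:*

1. *If $\sum\epsilon_k^2=\infty$, then $\mu$ is a point mass.*
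2. *If $\sum\epsilon_k^2<\infty$, then $(X_k,C_k)_{k\ge1}=\Lambda_{F_0}(\mu)$.*
3. *If $\sum\epsilon_k^2<\infty$, then $F_0=\Lambda'(\mu)$ when $F_0$ is normal, and $F_0=\Lambda''(\mu)$ when $F_0$ is a proper mixture.*

*Proof.* For rational $y$, the sequence $(F_k(y))_{k\ge n}$ is a bounded martingale, so its conditional variances have a finite sum almost surely. Put $w_k=\Phi^{-1}(F_{k-1}(y))$. Gaussian integration by parts in (2) gives

$$\mathbb E\big(Z_kF_k(y)\mid X_{1:k-1}\big)=-\epsilon_k\phi(w_k).$$

The $k$th conditional variance is therefore at least $\epsilon_k^2\phi(w_k)^2$. If $\sum\epsilon_k^2=\infty$, this forces $\lim F_k(y)\in\{0,1\}$, which proves 1.

Next, the regular sequences form a Borel subset of the standard Borel space of sequences of proper mixtures. Indeed, by monotonicity, convergence in (3) to a continuous function need only be checked at rational points. The injective holomorphic functions form a Borel set in the Polish space of holomorphic functions on $D_R$, and restriction to $\mathbb Q\cap(-R,R)$ is a continuous injection. Their restrictions thus form a Borel set by the Lusin–Souslin theorem [13, Section 15.A], which states that an injective Borel map between standard Borel spaces has Borel image and Borel inverse. The same theorem and Theorem 3.1 now give a Borel map $\Gamma$ which sends the limit of each regular sequence to that sequence.

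On $\{\sum\epsilon_k^2<\infty\}$, the sequence (2) is almost surely regular by Proposition 1. Its limit is the image of $\mu$ under $\Phi^{-1}\circ F_0$. Applying $\Gamma$ to this image gives all the $M_k$, and so all the $C_k$ and $Z_k$. The relations

$$X_k=F_{k-1}^{-1}(\Phi(Z_k)),\qquad F_k=M_k\circ\Phi^{-1}\circ F_{k-1}$$

then give the observations. This proves 2.

If $F_0$ is a proper mixture, then $(F_0,M_1,M_2,\dots)$ is regular with limit $\mu$, so $F_0$ is the first term of $\Gamma(\mu)$. If $F_0$ is normal, then $F_1$ is a proper mixture and $(F_1,M_2,M_3,\dots)$ is regular with limit $\mu$. In this case $F_0$ is the component of largest variance in the first term of $\Gamma(\mu)$. □

The theorem settles whether the posterior can be obtained by reweighting the prior.

**Corollary 3.1.** *Fix a scheme and let $x$ range over all finite real sequences, including the empty one.*

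1. *If $\sum\epsilon_k^2<\infty$ along every sequence of observations, the measures $\Pi_x$ are pairwise mutually singular.*
2. *If $\sum\epsilon_k^2=\infty$ along every sequence of observations, they are all equivalent.*

*Proof.* Let $x\ne x'$ have lengths $n\ge n'$. In case 1, consider the set of $\mu$ for which the observations in $\Lambda_{F_0}(\mu)$ begin with $x$. It has $\Pi_x$-measure one. Its $\Pi_{x'}$-measure is $P_{x'}(X_{1:n}=x)$, which is zero, trivially if $n=n'$ and by continuity of the predictive distributions if $n>n'$.

In case 2, $\mu=\delta_Y$, and under $P_x$ the variable $Y$ has distribution function $F_n$. By (1), $F_n$ has a positive density with respect to $F_0$. □

The shifted sequences $X_{m+1:\infty}$ converge in law to an exchangeable sequence [2]. Convergence in total variation is discussed in [6] as a stronger requirement. Here it fails completely, however fast the $\epsilon_k$ decrease.

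**Corollary 3.2.** *In case 1 of Corollary 3.1, with $n=0$, the tail sigma-field of $X_{1:\infty}$ equals $\sigma(X_{1:\infty})$ up to null sets. For every $m$, the law of $X_{m+1:\infty}$ is singular with respect to every exchangeable law.*

*Proof.* The limit $\mu$ of the empirical distributions is tail measurable, so the first claim follows from Theorem 3.2.

Let $B$ be the set of sequences $y$ with distinct terms whose empirical distributions converge to some $\nu$, and which equal the observations in $\Lambda_{F_0}(\nu)$ from position $m+1$ onwards. Then $X_{m+1:\infty}\in B$ almost surely. A transposition does not change $\nu$, so the images of $B$ under the transpositions $(1\ k)$, $k\ge2$, are pairwise disjoint. An exchangeable law gives each of them the mass of $B$, which must therefore be zero. □

## 4. Illustrations: Priors and posteriors

### 4.1. Copula models

The copula examples of [3] use one Gaussian component, with correlation $0.95$ and weights $1/m$. Their posterior starts from a fitted normal distribution. By Theorem 3.2, one draw of $\mu$ determines the fitted mean and variance, the correlation, the weights and all the simulated observations. Posteriors started from different fitted normals are therefore mutually singular. If the start is a fitted proper mixture, as with a Gaussian kernel estimate from at least two distinct points, that mixture is recovered.

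When the weights begin at $m=1$, the first step has no independence component. It takes a normal distribution to another normal distribution, whose mean is an injective function of the observation. Part 3 of Theorem 3.2, applied from the next step, recovers this observation too.

If the data are passed through the recursion, as in [9], the draw determines the data themselves. One draw from an ordinary posterior with bounded log-likelihood is differentially private [17]. By Corollary 3.1, an exact draw of $\mu$ from a square summable scheme is not $(\varepsilon,\delta)$-differentially private for any finite $\varepsilon$ and $\delta<1$. Our recovery uses analytic continuation, and we make no claim about its stability when $\mu$ is known only approximately.

The singularity disappears if one keeps only the parameter of the normal location model in [3], which is the mean of $\mu$.

**Proposition 2.** *Suppose that $F_0$ is normal, the copulas do not depend on the past, and $\sum\epsilon_k^2<\infty$. Then $\theta=\int y\,\mu(\mathrm dy)$ has a Lebesgue density under every $P_x$.*

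*Proof.* We may take $F_0=\Phi$, so that $\theta=\int q_0(t)\phi(t)\,\mathrm dt$. The integral converges absolutely almost surely, since $F_n$ has a bounded density with respect to $F_0$.

Condition on $(Z_k)_{k>n+1}$ and regard $\theta$ as a function of $z=Z_{n+1}$. By (2), $\partial_zM_{n+1}<0$ on $\mathbb R$. Hence

$$q_0(t)=T_1^{-1}\circ\cdots\circ T_{n+1}^{-1}(q_{n+1}(t))$$

has a positive continuous derivative in $z$. By monotonicity $\theta(z)$ is finite for all $z$, and by Tonelli's theorem it is an indefinite integral of a positive function. Preimages of null sets under such a function are null, and the claim follows. □

In this setting $(X_{1:n},\theta)$ has a joint density, so Bayes' formula holds for $\theta$, with the conditional density of $X_{1:n}$ given $\theta$ as likelihood. No such formula holds for $\mu$.

### 4.2. Normal models

The normal model of [3, Section 4.2] has a normal $F_0$ and $C_k=C^{(a_k)}$, with constants $a_k\in(0,1)$. Each $M_k$ then has a single component and each $T_k$ is affine. The limit is $N(\theta_\infty,\sigma_\infty^2)$, where $\sigma_\infty$ is constant and $\theta_\infty$ has a nondegenerate normal law under every $P_x$. All posteriors are equivalent to the prior. The requirement of two components thus cannot be dropped.

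### 4.3. Regression models

Recovering unknown weights also recovers covariates. In the regression recursion of [9], the response $X_k$ has a covariate $\xi_k\in\mathbb R^d$, and $Z_k=\Phi^{-1}(F_{k-1}(X_k\mid\xi_k))$. For each $\xi$, the function $F_k(\cdot\mid\xi)$ is updated through (2), with one Gaussian component of correlation $\rho$ and a weight $a_k(\xi)$ given by

$$\frac{a_k(\xi)}{1-a_k(\xi)}=\frac{\alpha_k}{1-\alpha_k}\prod_{i=1}^dc_{r_i}\big(\Phi(\xi^i),\Phi(\xi_k^i)\big).$$

Here $c_r$ is the Gaussian copula density. Assume that $\rho,r_i,\alpha_k\in(0,1)$ are constants with $\sum\alpha_k^2<\infty$. Assume also that the $r_i$ are known, and that the $F_0(\cdot\mid\xi)$ are known, continuous and strictly increasing.

For fixed $\xi$ the product is bounded in $\xi_k$, so $\sum a_k(\xi)^2<\infty$. Apply Proposition 1, with $\xi_k$ included in $\mathscr F_{k-1}$, and then Theorem 3.1. Almost surely the limit of $F_k(\cdot\mid\xi)$ determines $\rho$ and every $a_k(\xi)$ and $Z_k$. The log odds of $a_k$ at the $i$th unit vector and at the origin differ by

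$$\frac{2r_i\xi_k^i-r_i^2}{2(1-r_i^2)}.$$

Hence one draw, evaluated at these $d+1$ covariate values, determines every covariate. It then determines the $\alpha_k$ and, recursively, every response $X_k=F_{k-1}^{-1}(\Phi(Z_k)\mid\xi_k)$.

## 5. Proof of Theorem 3.1

We start with three properties of proper mixtures as entire functions.

**Lemma 5.1.** *Let $M$ be a proper mixture.*

1. *$M'$ has infinitely many complex zeros.*
2. *If $a,b\in\mathbb C$ and $M(ay+b)=M(y)$ for all $y$, then $a=1$ and $b=0$.*
3. *There is a countable set $\Sigma_M\subset\mathbb C$ such that every local inverse of $M$ can be continued along every path avoiding $\Sigma_M$.*

*Proof.* Write $M'=\sum_jc_je^{Q_j}$, where $c_j>0$ and $Q_j(y)=-(y-m_j)^2/(2s_j^2)$. Recall that exponentials of polynomials with pairwise nonconstant differences are linearly independent over $\mathbb C[y]$.

If $M'$ had finitely many zeros, Hadamard's theorem would give $M'=Pe^Q$ with polynomials $P$ and $Q$. This contradicts independence, as there are at least two $Q_j$.

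In 2, clearly $a\ne0$. Differentiating and using independence, the lists $(Q_j(ay+b))$ and $(Q_j(y))$ agree up to order and additive constants. The leading coefficients give $a^2=1$, and the centres then show that $b$ is real. Since $M$ is injective on $\mathbb R$, we get $ay+b=y$.

Continuation of a local inverse of an entire function can stop only at a critical value or a finite asymptotic value. There are countably many critical values. An entire function of finite order has finitely many asymptotic values, by the Denjoy–Carleman–Ahlfors theorem. See [15, Chapter XI] for the facts on inverses and asymptotic values. This proves 3. □

Fix $t_0\in\mathbb C$ and let $\mathcal O$ be the set of nonconstant holomorphic germs at $t_0$. The next lemma is an inequality of Ax–Schanuel type. Its proof follows the method of [1], whose extension to noncommutative groups is developed in [4]. The last step is Liouville's classical argument that $\Phi$ is not elementary.

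**Lemma 5.2.** *If $w_1,\dots,w_N\in\mathcal O$, with $N\ge1$ and $w_i\ne\pm w_j$ for $i\ne j$, then*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C\big(w_1,\dots,w_N,\Phi(w_1),\dots,\Phi(w_N)\big)\ge N+1.$$

*Proof.* Let $\mathbb K$ be the field of meromorphic germs at $t_0$, and let $\Omega$ be its space of Kähler differentials over $\mathbb C$, with exterior derivative $d$. For $f_1,\dots,f_l\in\mathbb K$, the $\mathbb K$-span of the $df_i$ has dimension $\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_l)$; see [7, Section 16.5].

Let $\iota$ be contraction with the ordinary derivative, so that $\iota(df)=f'$. The Lie derivative $\mathcal L=d\iota+\iota d$ satisfies $\mathcal L(f\omega)=f'\omega+f\mathcal L\omega$. Consequently:

(∗) If a form killed by $\mathcal L$ is a $\mathbb K$-linear combination of independent forms killed by $\mathcal L$, the coefficients are constants.

Put $e_i=\phi(w_i)$, $p_i=\Phi(w_i)$, and

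$$\eta_i=\frac{de_i}{e_i}+w_i\,dw_i,\qquad\beta_i=dp_i-e_i\,dw_i-p_i\eta_i.$$

Direct calculation gives

$$\iota\eta_i=\iota\beta_i=0,\qquad d\eta_i=0,\qquad d\beta_i=\eta_i\wedge\beta_i.$$

So $\mathcal L$ kills every $\eta_i$ and $\beta_i$. Let $\mathcal H$ be the span of the $\eta_i$, and $\mathcal U$ the span of the $dw_i$ and $dp_i$.

It suffices to show that the $\beta_i$ are independent modulo $\mathcal H$. In that case they span, together with $\mathcal H$, a subspace of $\mathcal U+\mathcal H$ of dimension $N+\dim\mathcal H$. The subspace is proper, because $\iota$ vanishes on it and $\iota(dw_1)\ne0$. Hence $\dim\mathcal U\ge N+1$, as required.

Suppose instead that they are dependent, and take a minimal dependent set. After renumbering,

$$\sum_{i=1}^ma_i\beta_i=\omega\in\mathcal H,\tag{6}$$

where $a_1=1$, all $a_i\ne0$, and $\beta_2,\dots,\beta_m$ are independent modulo $\mathcal H$. Choose a basis of $\mathcal H$ among the $\eta_i$ and apply (∗). The $a_i$ are constants and $\omega$ is a constant combination of the $\eta_i$. Applying $d$ to (6) and eliminating $\beta_1$, we find

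$$\eta_1\wedge\omega+\sum_{i=2}^ma_i(\eta_i-\eta_1)\wedge\beta_i=0.$$

By independence modulo $\mathcal H$, it follows that $\eta_i=\eta_1$ for $i\le m$, and that $\eta_1\wedge\omega=0$.

For $f\in\mathcal O$, the germs $f$ and $\exp f$ are algebraically independent, so $d(\exp f)/\exp f-df\ne0$. Taking $f=-w_1^2/2$ gives $\eta_1\ne0$. Thus $\omega=c\eta_1$, with $c$ constant by (∗). In the same way, $\eta_i=\eta_1$ forces $(w_1^2-w_i^2)/2$ to be constant. So, with $w=w_1$,

$$w_i^2=w^2+c_i,\qquad e_i=k_ie_1\qquad(2\le i\le m)$$

for constants $c_i$ and $k_i$. Here $c_i\ne0$, because $w_i\ne\pm w$.

Put $h=(c+\sum_{i\le m}a_ip_i)/e_1$. Equation (6) becomes

$$dh=\Big(wh+1+\sum_{i=2}^ma_ik_i\frac{w}{w_i}\Big)dw.$$

Therefore $h$ is algebraic over $\mathbb C(w)$. The derivation $\partial=\mathrm d/\mathrm dw$ extends uniquely to the finite extension $\mathbb C(w,w_2,\dots,w_m,h)$, and there

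$$\partial h-wh=1+\sum_{i=2}^ma_ik_i\frac{w}{w_i}.$$

The normalized trace to $\mathbb C(w)$ commutes with $\partial$. It kills each $w/w_i$ with $i\ge2$, since $w^2+c_i$ is not a square in $\mathbb C(w)$. We obtain a rational function $h_0$ with $\partial h_0-wh_0=1$.

This is impossible. A pole of $h_0$ would give a pole on the left side, and a nonzero polynomial $h_0$ would give a left side of positive degree. □

Call $f,g\in\mathcal O$ equivalent if $g=af+b$ for constants $a\ne0$ and $b$. Form a bipartite graph $\mathcal G$ on two copies of the set of equivalence classes, writing $[f]$ for a class in the first copy and $\langle f\rangle$ for a class in the second. Join $[y]$ to $\langle u\rangle$ when $u$ is a finite $\mathbb C$-linear combination of $1$ and germs $\Phi(w)$ with $w\in[y]$.

**Lemma 5.3.** *The graph $\mathcal G$ has no cycles.*

*Proof.* Suppose that $[y_1],\langle u_1\rangle,\dots,[y_L],\langle u_L\rangle$ are the distinct successive vertices of a cycle, with $L\ge2$. Put $u_0=u_L$. For each $i$ choose a finite set $W_i\subset[y_i]$ such that $u_{i-1}$ and $u_i$ belong to

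$$\mathcal V_i=\operatorname{span}_{\mathbb C}\{1,\ \Phi(w):w\in W_i\}.$$

Since $\Phi(-w)=1-\Phi(w)$, we can arrange that no two members of $W_i$ agree up to sign. The same then holds for $W=\bigcup_iW_i$, as the classes $[y_i]$ are distinct.

The germs $1,u_{i-1},u_i$ are linearly independent, because $\langle u_{i-1}\rangle\ne\langle u_i\rangle$. So $\mathcal V_i$ is spanned by these three and at most $|W_i|-2$ further germs. The field $\mathbb C(w,\Phi(w):w\in W)$ is thus generated by the $L$ germs $y_i$, the $L$ germs $u_i$, and at most $|W|-2L$ others. Its transcendence degree is at most $|W|$, contrary to Lemma 5.2. □

From now on $(M_k)$ is a regular sequence, with functions $q_k$ as in (3). The next lemma is of the kind used by Khovanskii [14] for functions with countably many singular points.

**Lemma 5.4.** *There is a countable set $S_0\subset\mathbb C$ such that every $q_k$ can be continued along every path in $\mathbb C\setminus S_0$ starting at a real point.*

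*Proof.* Let $S_0$ consist of the points $t$ at which, for some $k\ge1$, some branch of $q_k$ satisfies $\Phi(q_k(t))\in\Sigma_{M_k}$. The Riemann surface of $q_k$ is second countable, by the Poincaré–Volterra theorem, and $\Phi\circ q_k$ is nonconstant on it. Hence $S_0$ is countable.

A path as in the statement lies in some $D_R$. For arbitrarily large $N$, the function $q_N$ is holomorphic on $D_R$ and so continues along the path. If $q_k$ continues along it, the values of $\Phi(q_k)$ avoid $\Sigma_{M_k}$. Then $q_{k-1}$ continues as well, by (4) and Lemma 5.1. Downward induction completes the proof. □

Fix any countable set $S\supset S_0$ and take $t_0\in\mathbb R\setminus S$. A *loop* will mean a closed path in $\mathbb C\setminus S$ based at $t_0$. We write $q_k$ also for its germ at $t_0$, and $\tilde q_k$ for the germ obtained by continuation around a given loop. The germs $\tilde q_k$ satisfy (4). Since the loop lies in a disc, regularity gives

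$$\tilde q_N=q_N\quad\text{for arbitrarily large }N.\tag{7}$$

Put $u_k=\Phi(q_k)=M_k(q_{k-1})$. Then

$$[q_0],\ \langle u_1\rangle,\ [q_1],\ \dots,\ \langle u_N\rangle,\ [q_N]\tag{8}$$

is a walk in $\mathcal G$. It never backtracks. Indeed, $[q_k]=[q_{k-1}]$ would give $M_k(y)=\Phi(ay+b)$, and $\langle u_{k+1}\rangle=\langle u_k\rangle$ would give $M_{k+1}=a\Phi+b$. Both contradict part 1 of Lemma 5.1.

By Lemma 5.3, (8) is therefore the unique path from $[q_0]$ to $[q_N]$, and it has length $2N$. The same holds for the walk formed from the $\tilde q_k$.

**Lemma 5.5.** *There is a loop for which $[\tilde q_0]\ne[q_0]$.*

*Proof.* Suppose not. Take any loop and any $N$ as in (7). The path (8) and its counterpart have the same endpoints, so $[\tilde q_k]=[q_k]$ for all $k\le N$. If $\tilde q_k=q_k$ and $\tilde q_{k-1}=aq_{k-1}+b$, then (4) gives $M_k(ay+b)=M_k(y)$, so $\tilde q_{k-1}=q_{k-1}$ by Lemma 5.1. By downward induction, every $q_k$ is unchanged by every loop.

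The plane, or a disc, remains path connected when a countable set is removed. So $q_k$ has a single well defined germ at each point of $\mathbb C\setminus S$. These germs patch together to a holomorphic function on an open set with countable complement.

We claim that each $q_k$ extends to an entire function. Fix $R>|t_0|$ and a large $N$ for which $q_N$ is holomorphic and injective on $D_R$. Suppose that $q_k$ extends to $D_R$, with $1\le k\le N$. Near any point of $D_R$, the function $M_k(q_{k-1})=\Phi(q_k)$ is bounded. As $M_k$ is unbounded, $q_{k-1}$ omits there some open disc, with centre $b$ say. Closed countable sets are removable for bounded holomorphic functions, so $1/(q_{k-1}-b)$ extends. Thus $q_{k-1}$ is meromorphic near the point. It has no pole, since $M_k$ is unbounded in every neighbourhood of infinity. Hence $q_{k-1}$ extends to $D_R$, and the claim follows because $R$ and $N$ can be arbitrarily large.

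Differentiating (4) gives an identity between entire functions:

$$\phi(q_k)\,q_k'=M_k'(q_{k-1})\,q_{k-1}'.$$

With $R$ and $N$ as above, $q_N'$ has no zero in $D_R$. By downward induction, neither has $M_1'(q_0)$. As $R$ is arbitrary, the nonconstant entire function $q_0$ omits all the zeros of $M_1'$. There are infinitely many of these, contrary to Picard's theorem. □

*Proof of Theorem 3.1.* Let $(M_k)$ and $(M_k^*)$ be regular with the same limit, so that $q_0=q_0^*$. Let $S$ be the union of the two sets given by Lemma 5.4. By Lemma 5.5, choose a loop with $[\tilde q_0]\ne[q_0]$.

By (7) and (8), both $[q_0]$ and $[\tilde q_0]$ are at distance $2N$ from $[q_N]$ for some $N\ge1$. In particular they are joined by a unique path $\pi$ in $\mathcal G$. The vertex next to $[q_0]$ on $\pi$ must be $\langle u_1\rangle$. Otherwise, following $\pi$ from $[\tilde q_0]$ to $[q_0]$ and then following (8) would give a walk to $[q_N]$ without backtracking and of length greater than $2N$. This cannot happen in a graph without cycles.

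The germs $q_0$ and $\tilde q_0$, and hence the path $\pi$, are the same for both sequences. Applying the argument to $(M_k^*)$ therefore gives $\langle u_1^*\rangle=\langle u_1\rangle$, that is,

$$M_1^*(q_0)=aM_1(q_0)+b.$$

Since $q_0$ is nonconstant, $M_1^*=aM_1+b$. Both are distribution functions, so $M_1^*=M_1$.

It follows from (4) that $q_1^*=q_1$ on $\mathbb R$. The regular sequences $(M_k)_{k\ge2}$ and $(M_k^*)_{k\ge2}$ thus have the same limit, and induction gives $M_k^*=M_k$ for all $k$. □
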